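# Data-Driven Sequential Replacement: The Price of Deciding from Remaining-Life Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive maintenance usually reduces sensor data to a Remaining Life Distribution (RLD) before making a decision. For a single decision, an exact RLD loses nothing. We determine what it loses when the decision is revisited over time. The setting is single-unit replacement with preventive cost $1$, failure cost $\kappa$, arbitrary monitoring, and the long-run cost criterion.

Let $\Gamma$ be the cost per mean lifetime of the best policy that sees the exact RLD history. We prove that this policy costs at most $1/\lambda$ times the optimum, where $(1-\lambda)e^{\lambda}=1-1/\Gamma$. The bound is sharp for every $\Gamma>1$ when $\kappa\ge 2\Gamma+1$, and the worst case at cost ratio $\kappa$ is asymptotic to $\sqrt{\kappa/2}$. The guarantee needs only a tuned threshold and one scalar prediction per period, which minimizes a convex loss. A misspecified predictor with excess loss $\Delta$ weakens the guarantee by at most the factor $(1+\sqrt{(\kappa-1)\Delta})^4$.

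Forecasts of future forecasts, iterated to a fixed order $k$, reduce the worst case to $(1+o(1))(\kappa/(k+1)!)^{1/(k+1)}$. For any given lifetime distribution whose one-period probabilities are at most $1/\kappa$, we determine the worst case over monitors within a factor $2+o(1)$, as the cost of age replacement per mean lifetime grows. For such discretizations of Weibull lifetimes with shape other than one, we also obtain the leading constant.

## 1. Introduction

### 1.1. Background

Data-driven Predictive Maintenance (PdM) divides its work between two components. A prognostic model turns sensor readings into a distribution of the Remaining Useful Life (RUL), and a maintenance model turns that distribution into an action. This is the Estimate-Then-Optimize (ETO) approach.

Xie, Abdin and Fang (2025) ask how imperfect prognostic models can support good maintenance decisions. They study a plan chosen once, from one sensor observation. They show experimentally that training on maintenance cost, which they call Integrated Estimate-Optimize (IEO), improves on ETO, and that the gain grows with the cost of failure. In their model the true RLD yields an optimal decision, so any gain comes from compensating for estimation error. They leave multistage decisions for future work.

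A monitored asset is reconsidered after every reading. Whether to keep it running then depends on how much warning its monitor will give, and the RLD need not reveal this. This raises a question that precedes estimation error: *how much can be lost by deciding from RUL forecasts that are exactly right, and what should a prognostic model be trained to predict?*

We answer it for the classical replacement model. The loss can be arbitrarily large, and its worst case is an explicit function of a performance measure already used in the field.

### 1.2. Related work

Our results draw on three lines of research.

#### 1.2.1. Prognostics-based replacement

Bergman (1978) and Aven and Bergman (1986) treat replacement as optimal stopping under general information. A hazard threshold is optimal when the observed hazard is nondecreasing along every path. Imperfect monitoring need not preserve this property.

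Kamariotis et al. (2024) compare RLD-based policies by their long-run cost relative to perfect foresight. Koutas and Straub (2025) use the RLD as a belief state and derive policies from one-step decision trees. Both studies evaluate their policies numerically. We bound the performance of the entire class of RLD-based policies, without a monotonicity assumption.

#### 1.2.2. Decision-aware learning

Elmachtoub and Grigas (2022) train predictors for the downstream decision. Elmachtoub et al. (2023) show that ETO is asymptotically preferable in regular, well-specified static problems, and that misspecification can reverse the comparison. Xie et al. (2025) give generalization bounds for IEO in maintenance. For stopping problems, Wu and Rus (2027) bound the cost of using a summary in terms of its cumulative information loss. The gap studied here remains under correct specification and unlimited data, and our bounds need no assumption on how much information the RLD discards.

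#### 1.2.3. Stopping under restricted information

Iterated forecasts originate with Aldous (1981) and Hoover and Keisler (1984); see also Bonnier et al. (2023). That literature establishes that higher orders carry strictly more information. Chen and Goldberg (2018) approximate stopping values with payoffs in $[0,1]$ to additive error $1/(k+1)$, using $k$ nested conditional expectations. We obtain sharp multiplicative bounds for the renewal criterion.

The closest technique is that of Ma and Tzamos (2023). They obtain the factor $e/(e-1)$ for minimizing a running cost plus a supermartingale stopping cost, extending randomized ski rental (Karlin et al., 1994). From this work we take the ideas of accumulating running cost divided by stopping cost, and of averaging over exponentially weighted thresholds. In maintenance terms, their objective is failure cost plus forfeited life. No constant factor is possible for the long-run cost rate.

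### 1.3. Contributions

For single-unit replacement under the long-run cost criterion, we make three contributions.

1. We find the exact worst-case ratio between the best RLD-based policy and the optimal policy, as a function of the former's cost per mean lifetime (Theorem 1).
2. We give a scalar prediction target, a convex loss, and a one-parameter policy that attain this guarantee. The guarantee degrades continuously under misspecification, with no dependence on the horizon or the sensor dimension (Theorem 2).
3. For each fixed forecasting order, we find the asymptotic worst case in $\kappa$, including its constant. We also give asymptotic bounds within a factor of two for each lifetime distribution whose one-period probabilities are at most $1/\kappa$ (Theorems 3 and 4, Corollary 1).

## 2. Problem Setting

### 2.1. Decisions and objective

Time is discrete. A *monitor* is a filtration $(\mathcal F_t)_{t\ge0}$, where $\mathcal F_t$ contains everything observed about a unit up to age $t$. The lifetime $T\ge1$ is a stopping time with mean $W=\mathbb ET<\infty$ and distribution function $F$. All $\sigma$-fields are completed.

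A preventive replacement costs $1$, and a replacement after failure costs $\kappa>1$. Write $b=\kappa-1$. Each replacement installs an independent copy of the unit and its monitor.

A *policy* is a stopping time $\tau\in\{0,1,\dots,\infty\}$. The unit fails if $T\le\tau$ and is otherwise replaced at age $\tau$. By the renewal-reward theorem, the long-run cost rate is

$$
J(\tau)=\frac{1+b\,p(\tau)}{\ell(\tau)},\qquad p(\tau)=\mathbb P(T\le\tau),\qquad \ell(\tau)=\mathbb E[\tau\wedge T].
$$

We set $J(\tau)=\infty$ if $\ell(\tau)=0$. For a class $\mathcal P$ of policies, let $J_{\mathcal P}=\inf_{\tau\in\mathcal P}J(\tau)$. Let $J^*$ be the infimum over all policies, and $J_0$ the infimum over deterministic ages.

### 2.2. RUL forecasts and their iterates

The RLD at age $t$ is the conditional law of $(T-t)^+$ given $\mathcal F_t$. It determines the hazard and the mean RUL,

$$
h_t=\mathbb P(T=t+1\mid\mathcal F_t),\qquad m_t=\mathbb E[(T-t)^+\mid\mathcal F_t].
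$$

**Definition 1 (Forecasts of order $k$).** Let $\mathcal G^0_t=\sigma(T\wedge(t+1))$. For $k\ge1$, let

$$
\mathcal G^{k}_t=\sigma\big(\mathbb E[Z\mid\mathcal F_s]:\ s\le t,\ Z\text{ bounded and }\mathcal G^{k-1}_\infty\text{-measurable}\big).
$$

A policy has *order $k$* if it is a $\mathcal G^k$-stopping time. Let $J_k$ be the infimum of $J$ over these policies.

These filtrations increase with $k$. An order-one policy may use the whole history of exact RLDs, and its rule may be designed with full knowledge of the underlying process. Thus $J_1$ is the best performance of ETO with a perfect prognostic model. An order-two policy also sees the conditional law of future RLDs.

We normalize costs by setting $\Gamma_k=WJ_k$. Then

$$
1\le WJ^*\le\dots\le\Gamma_2\le\Gamma_1\le\Gamma_0\le\kappa,
$$

where the last inequality follows by running to failure. The value $1$ corresponds to one preventive replacement per full lifetime. Apart from the final period forfeited under perfect foresight, $WJ-1$ is the metric of Kamariotis et al. (2024).

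**Remark 1 (ETO versus IEO).** An IEO model may report an incorrect RLD on purpose. Suppose the downstream optimizer replaces on one input and continues on another. An unrestricted model can then implement any policy by choosing between those inputs. Hence $J_1/J^*$ measures the gain still available to IEO after ETO has been made perfect.

## 3. Sufficiency Analysis

### 3.1. Limits of an exact RLD: a motivating example

**Example 1.** Let $\kappa=100$, and let $T$ be uniform on $\{1,\dots,9,M\}$, with $M\to\infty$. Independently of $T$, one monitor in ten is good. From age $1$ onward, a good monitor reveals whether failure will occur in the next period. A bad monitor gives no warning. A self-test at installation reveals the monitor's quality.

One policy discards badly monitored units immediately and heeds the warnings of the others. It has $p=0.01$ and $\ell/W\to0.1$, so $WJ\to19.9$.

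The self-test does not change the RLD. An order-one policy with finite cost must therefore run every unit through the first period, and it replaces badly monitored units at some common age. If that age is below $9$, its limiting normalized cost is at least $(1+9.9)/0.1=109$. Otherwise $p\ge0.82$, and its normalized cost is at least $82.18$. An exact RLD thus costs more than four times the optimum.

### 3.2. The exact price of the RLD

For $\Gamma\ge1$, define $\Psi(\Gamma)=1/\lambda$, where $\lambda\in(0,1]$ is the unique solution of

$$
(1-\lambda)e^{\lambda}=1-\frac1\Gamma. \tag{1}
$$

The function $\Psi$ is continuous and increasing.

**Theorem 1.**

*(a) For every lifetime distribution, monitor and cost ratio, $J_1/J^*\le\Psi(\Gamma_1)$.*

*(b) For every $\Gamma>1$ and $\kappa\ge2\Gamma+1$, there is a sequence of instances with cost ratio $\kappa$ along which $\Gamma_1\to\Gamma$ and $J_1/J^*\to\Psi(\Gamma)$.*

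*Proof.* See Appendix A.3. Part (a) follows from the policy of Section 4. Part (b) refines Example 1 by giving the warnings a random starting age. ∎

| $\Gamma$ | 1.1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $\Psi(\Gamma)$ | 1.04 | 1.30 | 1.89 | 2.55 | 3.48 |

Expanding (1) gives

$$
\Psi(1+x)=1+\frac xe+O(x^2)\quad(x\to0),\qquad
\Psi(\Gamma)=\sqrt{\Gamma/2}+\frac13+o(1)\quad(\Gamma\to\infty).
$$

When exact ETO is close to perfect foresight, no method can recover more than about a fraction $1/e$ of its excess cost. When it is far from perfect foresight, the possible gain is unbounded. At $\kappa=20$, Theorem 1 places the worst-case ratio between $\Psi(9.5)>2.49$ and $\Psi(20)<3.49$.

**Remark 2 (Hazard thresholds).** The common rule that replaces when $h_t$ exceeds a threshold does not achieve the bound of Theorem 1. Let $T$ be geometric with parameter $\varepsilon$. Independently of $T$, let half the monitors give one-period warnings from age $1$, and let the others give none.

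A threshold either discards every unit at age $0$ or runs all unwarned units to failure. Hence $WJ\ge(\kappa+1)/2$. Replacing unwarned units at age $1$ and heeding the warnings gives $WJ\to2$ as $\varepsilon\to0$. The best hazard threshold can therefore lose a factor linear in $\kappa$.

## 4. A Practical Learning Framework

### 4.1. Prognostic model and policy

A *score* is a finite, nonnegative, $\mathcal F$-adapted process $(w_t)$, such as the scalar output of a recurrent network. Its *risk clock* and *clock policies* are

$$
x_t=\sum_{s<t}w_s,\qquad
\zeta(\theta)=T\wedge\min\{t\ge0:x_{t+1}>\theta\},\qquad \theta\in[0,\infty].
$$

The unit is replaced just before its accumulated score would exceed $\theta$.

The *exact score* is $w_t^*=h_t/m_t$ on $\{T>t\}$, and zero otherwise. It spreads the risk of the next period evenly over the expected remaining periods. Its clock policies have order one.

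### 4.2. A convex loss

The exact score can be learned without estimating the RLD. For one run-to-failure trajectory, define

$$
\mathscr L(w)=\sum_{t<T}(T-t)\,w_t-\log w_{T-1}. \tag{2}
$$

This is a Poisson-type loss in which the RUL label serves as exposure. It is convex both in $w$ and in $\log w$, and it does not involve $\kappa$.

Given $\mathcal F_t$, the terms containing $w_t$ have mean $m_tw_t-h_t\log w_t$, which is minimized by $w_t^*$. Accordingly, we define the *excess loss*

$$
\Delta(w)=\mathbb E\sum_{t\ge0}\Big(m_tw_t-h_t-h_t\log\frac{m_tw_t}{h_t}\Big)\in[0,\infty], \tag{3}
$$

where the logarithmic term is zero when $h_t=0$. It equals $\mathbb E\mathscr L(w)-\mathbb E\mathscr L(w^*)$ whenever both parts of (2) are integrable for $w$ and $w^*$.

### 4.3. Guarantee under misspecification

**Theorem 2.** *Let $w$ be any score, and let $\mathcal P$ be any class of policies that contains its clock policies. Then*

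$$
\frac{J_{\mathcal P}}{J^*}\le\Big(1+\sqrt{b\,\Delta(w)}\Big)^4\,\Psi(WJ_{\mathcal P})
\le\Big(1+\sqrt{b\,\Delta(w)}\Big)^4\,\Psi(\kappa).
$$

*Proof.* See Appendix A.1. ∎

Theorem 2 suggests fitting a score with (2) and then choosing $\theta$ by the cost rate on held-out units. One fitted score serves every cost ratio. The theorem concerns population quantities, so it does not include the sampling error of the second step.

The comparison is with the optimum over all policies, whether or not the model class can represent it. With the exact score, one scalar per period gives the same sharp guarantee $\Psi$ as the entire RLD history.

## 5. Higher-Order Prognostics

Improving on Theorem 1 requires a different prediction target. For $k\ge1$, write

$$
r_k(\Gamma)=\Big(\frac{\Gamma}{(k+1)!}\Big)^{1/(k+1)}.
$$

### 5.1. A policy with $k$ reviews

**Definition 2 ($k$-review policy).** Fix $c>0$ and $\mu\in(0,1)$, and use the exact score. Set

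$$
\zeta_j=\zeta\Big(\frac{\mu^j}{c\,j!}\Big)\quad(1\le j\le k),\qquad Z_t=t\wedge T-c\,\mathbf 1[T\le t].
$$

Thus $\zeta_k\le\dots\le\zeta_1$. Let $\sigma_1=\zeta_1$, and for $j\ge2$ let

$$
\sigma_j=\begin{cases}
\zeta_j&\text{if }\mathbb E[Z_{\sigma_{j-1}}\mid\mathcal F_{\zeta_j}]\le Z_{\zeta_j},\\
\sigma_{j-1}&\text{otherwise.}
\end{cases}
$$

The $k$-review policy is $\sigma_k$.

At each review before the last, the policy forecasts the net value of following the rest of its plan. If $\sigma_{j-1}$ has order $j-1$, then $\mathbb E[Z_{\sigma_{j-1}}\mid\mathcal F_t]$ is $\mathcal G^j_t$-measurable. By induction, $\sigma_k$ has order $k$.

**Theorem 3.** *Let $k\ge2$, and let $\mathcal P$ contain all $k$-review policies. If $\Gamma\ge WJ_{\mathcal P}$ and $r=r_k(\Gamma)>1$, then*

$$
\frac{J_{\mathcal P}}{J^*}\le1+\frac{r}{1-r^{-1/(k-1)}}.
$$

*In particular, this bounds $J_k/J^*$ with $\Gamma=\Gamma_0$ or $\Gamma=\kappa$, whenever the corresponding $r$ exceeds one.*

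*Proof.* See Appendix A.4. ∎

### 5.2. The price for a given lifetime distribution

Example 1 uses an unusual lifetime distribution, but the loss does not depend on that choice. Let $\rho_k(F,\kappa)$ be the supremum of $J_k/J^*$ over all monitors when the lifetime has distribution $F$. The quantity $\Gamma_0$ depends only on $F$ and $\kappa$.

**Assumption 1 (Frequent decisions).** $\mathbb P(T=t)\le1/\kappa$ for every $t$.

Any continuous lifetime satisfies this assumption when it is recorded on a sufficiently fine grid.

**Theorem 4.** *Fix $k\ge1$. Put $r=r_k(\Gamma_0)$ and*

$$
\eta=\sup\Big\{\frac{J_0}{J(t)}:\ t\text{ is an age with }\sqrt r\le bF(t)\le\frac{\Gamma_0}{\sqrt r}\Big\}\in[0,1],
$$

*with $\sup\emptyset=0$. As $\Gamma_0\to\infty$, uniformly over pairs $(F,\kappa)$ satisfying Assumption 1,*

$$
\frac{1-o(1)}{1+\eta}\,r\ \le\ \rho_k(F,\kappa)\ \le\ (1+o(1))\,r.
$$

*Proof.* See Appendix A.5. The monitor sends a chain of messages, each of which may reveal when the next will arrive. Order-$k$ forecasts cannot anticipate the first message in a chain of length $k$. ∎

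Since $\eta\le1$, the cost of age replacement determines the price within a factor $2+o(1)$.

### 5.3. Case study: Weibull lifetimes

**Corollary 1.** *Fix $k\ge1$ and $\beta>0$ with $\beta\ne1$. Let $F(t)=1-e^{-(t/n)^\beta}$ at integer ages, where $n=n(\kappa)\ge1$ is large enough for Assumption 1. As $\kappa\to\infty$,*

$$
\rho_k(F,\kappa)\sim r_k(\Gamma_0).
$$

*Here $\Gamma_0=\kappa$ if $\beta<1$, and $\Gamma_0=\Theta(\kappa^{1/\beta})$ if $\beta>1$. Over all lifetime distributions,*

$$
\sup_F\rho_k(F,\kappa)\sim\Big(\frac{\kappa}{(k+1)!}\Big)^{1/(k+1)}.
$$

*Proof.* See Appendix A.6. ∎

The first three orders have asymptotic worst cases $(\kappa/2)^{1/2}$, $(\kappa/6)^{1/3}$ and $(\kappa/24)^{1/4}$. Even under Weibull wear-out, no fixed order gives a guarantee that stays bounded as failures become more costly.

## 6. Concluding Remarks

In sequential replacement, the choice of prediction target can matter even when prediction is perfect. We have determined the worst-case cost of choosing the RLD, shown that one scalar trained with a convex loss attains the same guarantee, and found the asymptotic benefit of each further order of forecasting. These results identify a source of gains for decision-aware learning that is separate from misspecification.

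The lower bounds concern worst-case monitors, whose future usefulness varies across units and can be anticipated. They do not show that a particular fleet suffers a large loss. The exact worst case at each finite $\kappa$ remains open, as does the leading constant for exponential lifetimes. Our model also omits spare-part ordering and interactions between units.

## Appendix A. Omitted Proofs

### A.1. Proof of Theorem 2

For a policy $\sigma$, define its predicted risk by $p_w(\sigma)=\mathbb E\sum_{t<\sigma}m_tw_t$. Since $p(\sigma)=\mathbb E\sum_{t<\sigma}h_t$, we have $p_{w^*}=p$. The identity $(T-t)^+=\sum_{s\ge t}\mathbf 1[s<T]$ and Tonelli's theorem give

$$
p_w(\sigma)=\mathbb E\sum_{s<T}x_{\sigma\wedge(s+1)},\qquad
\ell(\sigma)=\mathbb E\sum_{s<T}\mathbf 1[s<\sigma]. \tag{A.1}
$$

For $c>0$, put $X_t=cx_t$ and $\gamma_\sigma(s)=\mathbf 1[s<\sigma]-X_{\sigma\wedge(s+1)}$. Then

$$
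\mathbb E\sum_{s<T}\gamma_\sigma(s)=\ell(\sigma)-c\,p_w(\sigma). \tag{A.2}
$$

First, we compare predicted and true risk. We may assume $\Delta=\Delta(w)<\infty$. Since $\log u\le2(\sqrt u-1)$, each summand in (3) is at least $(\sqrt{m_tw_t}-\sqrt{h_t})^2$. The triangle inequality for the seminorm $(\mathbb E\sum_{t<\sigma}f_t^2)^{1/2}$ yields

$$
\big|\sqrt{p_w(\sigma)}-\sqrt{p(\sigma)}\big|\le\sqrt\Delta.
$$

Therefore $\sqrt{1+bp_w(\sigma)}$ and $\sqrt{1+bp(\sigma)}$ differ by at most $\sqrt{b\Delta}$. Both are at least one. With $\alpha=(1+\sqrt{b\Delta})^2$, every policy thus satisfies

$$
\alpha^{-1}\le\frac{1+bp_w(\sigma)}{1+bp(\sigma)}\le\alpha. \tag{A.3}
$$

Next, let $\Gamma=WJ_{\mathcal P}$. We have $1\le\Gamma\le\kappa$, because $\zeta(\infty)=T$ belongs to $\mathcal P$. Let $\lambda$ solve (1), and set

$$
R=J_{\mathcal P}/\alpha,\qquad c=b/R,\qquad \sigma_\mu=\zeta(\mu/c).
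$$

By (A.3) and the definition of $J_{\mathcal P}$,

$$
\ell(\sigma_\mu)-c\,p_w(\sigma_\mu)\le1/R\qquad\text{for all }\mu\ge0. \tag{A.4}
$$

Fix an outcome and a period $s<T$. Write $z=X_{s+1}$ and $z'=z\wedge\lambda$. If $\mu\ge z$, then $s<\sigma_\mu$ and $\gamma_{\sigma_\mu}(s)=1-z$. If $\mu<z$, then $\gamma_{\sigma_\mu}(s)\ge-\mu$, because $X_{\sigma_\mu}\le\mu$. Hence

$$
\begin{aligned}
\int_0^\lambda e^{\mu-\lambda}\gamma_{\sigma_\mu}(s)\,d\mu
&\ge(1-z')\int_{z'}^\lambda e^{\mu-\lambda}d\mu-\int_0^{z'}\mu e^{\mu-\lambda}d\mu\\
&=1-z'-e^{-\lambda}\\
&=(\lambda-z)^+-\frac{e^{-\lambda}}{\Gamma}.
\end{aligned}
$$

The last equality uses (1) in the form $\lambda-1+e^{-\lambda}=e^{-\lambda}/\Gamma$.

For any policy $\tau$, considering the cases $s<\tau$ and $s\ge\tau$ shows that

$$
(\lambda-z)^+\ge\lambda\mathbf 1[s<\tau]-X_{\tau\wedge(s+1)}.
$$

We now sum over $s<T$ and take expectations. Fubini's theorem applies because $|\gamma_{\sigma_\mu}|\le1$ for $\mu\le\lambda$ and $W<\infty$. Equations (A.1), (A.2) and (A.4) give

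$$
\frac{1-e^{-\lambda}}R\ge\lambda\ell(\tau)-c\,p_w(\tau)-\frac{We^{-\lambda}}\Gamma.
$$

Finally, multiply by $R$ and use $RW\le\Gamma$ and (A.3):

$$
\lambda R\,\ell(\tau)\le1+bp_w(\tau)\le\alpha\,(1+bp(\tau)).
$$

Thus $J(\tau)\ge\lambda J_{\mathcal P}/\alpha^2$ for every $\tau$, which is the first inequality. The second follows from $\Gamma\le\kappa$. ∎

### A.2. Warning monitors

Both lower bounds use the following construction. Let $U_1,\dots,U_k$ be independent real random variables, independent of $T$. Let $Y_j\in\{0,1,\dots,\infty\}$ be a function of $U_j$.

- Message $j$ arrives at age $Y_j$ and reveals $U_j$.
- For $j\ge2$, message $j$ also reveals $U_{j-1}$ if $U_{j-1}\le U_j$. Otherwise that entry is blank.
- At every age $t\ge Y_1$, the monitor reveals whether $T=t+1$.

Let $\mathcal H^j_t$ be generated by $T\wedge(t+1+\mathbf 1[Y_1\le t])$ and the history of messages $1,\dots,j$ up to age $t$. The full monitor also knows $U_k$ at installation:

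$$
\mathcal F_t=\mathcal H^k_t\vee\sigma(U_k).
$$

Write $a(t)=\mathbb E[T\wedge t]$, with $a(\infty)=W$ and $F(\infty)=1$.

**Lemma 1.** *For every order-$k$ policy $\tau$, there is a stopping time $\sigma\le Y_1$ of the message history alone such that, with $S=\{\sigma=Y_1<\infty\}$,*

$$
p(\tau)\ge\mathbb EF(\sigma),\qquad \ell(\tau)\le\mathbb Ea(\sigma)+W\,\mathbb P(S).
$$

*Proof.* We first show by induction that $\mathcal G^j_t\subseteq\mathcal H^j_t$ for $1\le j\le k$. Put

$$
A=(T,U_1,\dots,U_{j-1}),\qquad B=(U_j,\dots,U_k).
$$

We have $\mathcal G^{j-1}_\infty\subseteq\sigma(A)$, by definition for $j=1$ and by the induction hypothesis otherwise. Messages with index above $j$ are functions of $B$. Therefore

$$
\mathcal H^j_t\subseteq\mathcal F_t\subseteq\mathcal H^j_t\vee\sigma(B).
$$

Let $V$ equal $U_j$ if $Y_j\le t$, and a blank symbol otherwise. It is a function of $B$, and $\mathcal H^j_t$ is generated by $V$ and a function of $(A,V)$. Since $A$ and $B$ are independent, they are conditionally independent given $V$. They remain so after further conditioning on a function of $(A,V)$.

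It follows that $\mathbb E[Z\mid\mathcal F_t]=\mathbb E[Z\mid\mathcal H^j_t]$ for every bounded function $Z$ of $A$. This completes the induction.

Thus $\tau$ is an $\mathcal H^k$-stopping time. On $\{t<T\wedge Y_1\}$, the lifetime observation is the constant $t+1$. On that event, $\{\tau\le t\}$ therefore agrees almost surely with an event $D_t$ of the message history up to age $t$. Set

$$
\sigma=Y_1\wedge\min\{t:D_t\text{ occurs}\}.
$$

Then $\tau\wedge Y_1\wedge T=\sigma\wedge T$, and $(\sigma,Y_1)$ is independent of $T$. The first bound follows because $T\le\sigma$ implies $T\le\tau$. For the second, use $\tau\wedge T=\sigma\wedge T$ outside $S$, and $\tau\wedge T\le T$ on $S$. ∎

### A.3. Proof of Theorem 1

Part (a) is Theorem 2 with $w=w^*$ and with $\mathcal P$ the class of order-one policies.

For part (b), let $\lambda<1$ solve (1). Let $T$ be uniform on $\{1,\dots,n-1,n^3\}$, so that $W\ge n^2$. Let $U\ge0$ satisfy

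$$
\mathbb P(U>u)=(1-1/\Gamma)e^{-u}\qquad(u\ge0).
$$

Direct integration and (1) give

$$
1+\Gamma\,\mathbb E[U\wedge u]=\Gamma\,\mathbb P(U\le u),\qquad \mathbb P(U\le\lambda)=\lambda. \tag{A.5}
$$

Use the warning monitor with $k=1$ and $U_1=U$. Set $Y_1=\lceil n\Gamma U/b\rceil$ if $U\le\lambda$, and $Y_1=\infty$ otherwise. Since $b\ge2\Gamma$, on $\{U\le\lambda\}$ we have

$$
\Gamma U\le bF(Y_1)\le\Gamma U+b/n.
$$

Consider any order-one policy. Before $Y_1$ there are no messages, so Lemma 1 gives $\sigma=t_0\wedge Y_1$ for a deterministic $t_0$. Put $u=\lambda\wedge(bF(t_0)/\Gamma)$. Then $S=\{U\le u\}$ and $bF(\sigma)\ge\Gamma(U\wedge u)$.

Suppose first that $t_0<n-1$. Lemma 1 and (A.5) give

$$
1+bp\ge\Gamma\,\mathbb P(S),\qquad \ell\le W\big(1/n+\mathbb P(S)\big).
$$

Since $\mathbb P(S)\ge1/\Gamma$, we obtain $WJ\ge\Gamma/(1+\Gamma/n)$.

Suppose instead that $t_0\ge n-1$. For large $n$, we have $bF(t_0)\ge b(1-1/n)\ge\Gamma(1+\lambda)$. Hence

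$$
1+bp\ge1+\Gamma\,\mathbb E[U\wedge\lambda]+\Gamma\,\mathbb P(U>\lambda)=\Gamma.
$$

As $\ell\le W$, this gives $WJ\ge\Gamma$.

Conversely, the order-one policy that replaces as soon as $h_t>0$ keeps only units with $U=0$. It has $p=0$ and $\ell=(W-1)/\Gamma$. We conclude that $\Gamma_1\to\Gamma$ as $n\to\infty$.

The full monitor knows $U$ at age $0$. Consider the policy that replaces immediately if $U>\lambda$, and otherwise replaces at the warning of failure. It has $\ell\ge\lambda(W-1)$, and (A.5) gives

$$
1+bp\le1+\Gamma\,\mathbb E[U;U\le\lambda]+\frac bn=\Gamma\lambda^2+\frac bn.
$$

Thus $\limsup WJ^*\le\Gamma\lambda$. Together with part (a) and the continuity of $\Psi$, this proves $J_1/J^*\to1/\lambda$. ∎

### A.4. Proof of Theorem 3

Set $R=J_{\mathcal P}$, $c=b/R$ and $\lambda=1/r$. Use the notation of Appendix A.1 with the exact score. For $\mu\in(0,\lambda]$, write $g_j=\mu^j/j!$, including $g_0=1$.

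Backward induction shows that $\sigma_k$ maximizes $\mathbb EZ_\sigma=\ell(\sigma)-cp(\sigma)$ among all $\mathcal F$-stopping times taking values in $\{\zeta_k,\dots,\zeta_1\}$. Since $\sigma_k\in\mathcal P$, every such stopping time satisfies

$$
\mathbb EZ_\sigma\le\mathbb EZ_{\sigma_k}\le1/R. \tag{A.6}
$$

Fix a policy $\tau$, and assume without loss of generality that $\tau\le T$. Let $\tau'$ be the first review time at or after $\tau$, or $\zeta_1$ if there is none. This is a stopping time to which (A.6) applies.

For $s<T$, put $y=X_{\tau\wedge(s+1)}$. We claim that

$$
\gamma_{\tau'}(s)\ge\mathbf 1[s<\tau]-g_k-\sum_{j=1}^kg_{j-1}\mathbf 1[y>g_j]. \tag{A.7}
$$

If $y>g_1$, the sum contains $1+g_1$, while $\gamma_{\tau'}(s)\ge-g_1$. The claim follows.

Otherwise, let $j$ be the largest index with $g_j\ge y$. There are two cases.

- If $s<\tau$, then $X_{s+1}=y\le g_1$, so $s<\zeta_1$. Hence $s<\tau'$ and $\gamma_{\tau'}(s)=1-y\ge1-g_j$.
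- If $s\ge\tau$, then $X_\tau\le g_j$, so $\tau\le\zeta_j$. Hence $\tau'\le\zeta_j$ and $\gamma_{\tau'}(s)\ge-g_j$.

Either $j=k$, or $y>g_{j+1}$ and $g_j$ occurs in the sum. This proves (A.7).

Next, we integrate over $\mu\in[\mu_0,\lambda]$, where $\mu_0=\lambda^{k/(k-1)}$. For $2\le j\le k$, we have $\lambda^j\le\mu_0^{j-1}$. The intervals $[g_j(\mu_0),g_j(\lambda)]$ are therefore disjoint. Since $dg_j/d\mu=g_{j-1}$ and $y$ does not depend on $\mu$,

$$
\int_{\mu_0}^\lambda\sum_{j=1}^kg_{j-1}\mathbf 1[y>g_j]\,d\mu\le y,\qquad
\int_{\mu_0}^\lambda g_k\,d\mu\le\frac{\lambda^{k+1}}{(k+1)!}=\frac1\Gamma.
$$

Put $\delta=\lambda-\mu_0$. Summing over $s<T$ and applying (A.1), (A.2) and (A.6), we obtain

$$
\frac\delta R\ge\delta\,\ell(\tau)-c\,p(\tau)-\frac W\Gamma.
$$

Because $RW\le\Gamma$,

$$
\delta R\,\ell(\tau)\le1+\delta+bp(\tau)\le(1+\delta)(1+bp(\tau)).
$$

Thus $R\le(1+1/\delta)J^*$. Substituting $1/\delta=r/(1-r^{-1/(k-1)})$ proves the theorem. ∎

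### A.5. Proof of Theorem 4

The upper bound follows from Theorem 1 for $k=1$, and from Theorem 3 for $k\ge2$.

For the lower bound, write $\Gamma=\Gamma_0$ and $\lambda=1/r$, so that $\Gamma\lambda^{k+1}=(k+1)!$. Every error term below depends only on $k$ and $\Gamma$.

**Construction.** Let $U_1,\dots,U_k$ be uniform on $[0,1]$. For $u\in[0,\lambda]$, set

$$
y_j(u)=\sqrt r+\Gamma\Big(\sum_{i=j+1}^k\frac{\lambda^i}{i!}+\frac{u^j}{j!}\Big),\qquad I_j=[y_j(0),y_j(\lambda)].
$$

The intervals $I_k,\dots,I_1$ are adjacent, in increasing order. Their union $I$ starts at $\sqrt r$. For large $\Gamma$, its length $|I|$ is at most $2\Gamma/r$, and $I\subset[0,b)$ because $b\ge\Gamma-1$.

Use the warning monitor with

$$
Y_j=\begin{cases}
\min\{t:bF(t)\ge y_j(U_j)\}&\text{if }U_j\le\lambda,\\
\infty&\text{otherwise.}
\end{cases}
$$

Finite arrival times satisfy $Y_j\le Y_i$ for $i<j$. By Assumption 1, they also satisfy $bF(Y_j)\le y_j(U_j)+1$.

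**A good policy with full information.** Replace at age $0$ if $U_k>\lambda$. Otherwise, wait for messages $k,k-1,\dots,1$ in turn, and replace as soon as one has a blank entry. If none does, replace at the warning of failure.

Let $C_j=\{U_j\le\dots\le U_k\le\lambda\}$, so that $\mathbb P(C_j)=\lambda^{k-j+1}/(k-j+1)!$. On $C_k$, the unit is exposed to failure until $Y_j$, where $j$ is the smallest index for which $C_j$ occurs. Consequently,

$$
bp\le\lambda(\sqrt r+1)+\Gamma\sum_{j=1}^k\mathbb E\Big[\sum_{i=j+1}^k\frac{\lambda^i}{i!}+\frac{U_j^j}{j!};\ C_j\Big].
$$

Given $U_j$, the quantity $U_j^j/j!$ is the probability that $j$ further independent uniforms are in increasing order and lie below $U_j$. Hence

$$
\mathbb E\Big[\frac{U_j^j}{j!};\,C_j\Big]=\frac{\lambda^{k+1}}{(k+1)!}=\frac1\Gamma.
$$

The sums over $i$ contribute $O(\Gamma\lambda^{k+2})=o(1)$. Therefore $1+bp\le k+1+o(1)$.

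On $C_1$, the unit operates for at least $T-1$ periods, so $\ell\ge(W-1)\lambda^k/k!$. Assumption 1 gives $W\ge\kappa/2\ge\Gamma/2$. Thus

$$
J^*\le(1+o(1))\frac{(k+1)!}{W\lambda^k}=(1+o(1))\frac{J_0}r. \tag{A.8}
$$

**The probability of reaching the warning phase.** Fix an order-$k$ policy $\tau$, and take $\sigma$ and $S$ from Lemma 1. Put $v=bF(\sigma)$. We claim that

$$
\Gamma\,\mathbb P(S)\le(1-\lambda)^{-k}\,\mathbb E\big|I\cap[0,v]\big|. \tag{A.9}
$$

Partition $S$ into events $S_j$, according to the largest $j$ such that $U_1\le\dots\le U_j\le\lambda$. Let $\sigma^{(j)}$ be the value of the stopping rule $\sigma$ when $U_1,\dots,U_j$ are all replaced by $1$. It depends only on $U_{j+1},\dots,U_k$.

On $S_j$, this replacement does not alter the message history before $Y_j$, for three reasons.

- None of the messages $1,\dots,j$ has arrived.
- Message $j+1$, if it exists and has arrived, has a blank entry in both histories, by the maximality of $j$.
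- Higher messages do not involve $U_1,\dots,U_j$.

Since $\sigma=Y_1\ge Y_j$ on $S_j$, it follows that $\sigma^{(j)}\ge Y_j$. Hence $y_j(U_j)\le bF(\sigma^{(j)})$.

Now $\mathbb P(U_1\le\dots\le U_j\le u)=u^j/j!$. The law of $y_j(U_j)$ restricted to $\{U_1\le\dots\le U_j\le\lambda\}$ therefore has constant density $1/\Gamma$ on $I_j$. By independence,

$$
\Gamma\,\mathbb P(S_j)\le\mathbb E\big|I_j\cap[0,bF(\sigma^{(j)})]\big|.
$$

The event $\{U_1,\dots,U_j>\lambda\}$ has probability $(1-\lambda)^j$ and is independent of $\sigma^{(j)}$. On it, $\sigma=\sigma^{(j)}$. The right-hand side is thus at most $(1-\lambda)^{-j}\,\mathbb E|I_j\cap[0,v]|$. Summing over $j$ proves (A.9).

**The cost of an order-$k$ policy.** Lemma 1 and (A.9) imply

$$
J_0\,\ell(\tau)\le\mathbb E\Big[J_0\,a(\sigma)+(1-\lambda)^{-k}\big|I\cap[0,v]\big|\Big].
$$

By the definition of $J_0$, we always have $J_0a(\sigma)\le1+v$. We distinguish three ranges of $v$.

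- If $v<\sqrt r$, then $I\cap[0,v]$ is empty.
- If $\sqrt r\le v\le\Gamma/\sqrt r$, then $J_0a(\sigma)\le\eta(1+v)$ and $|I\cap[0,v]|\le v$.
- If $v>\Gamma/\sqrt r$, then $|I|\le2v/\sqrt r$.

In each range, the integrand is at most $(1+\eta+o(1))(1+v)$. Since $\mathbb Ev\le bp(\tau)$,

$$
J_k\ge\frac{J_0}{1+\eta+o(1)}.
$$

Combining this with (A.8) proves the lower bound. ∎

### A.6. Proof of Corollary 1

Throughout, $\asymp$ denotes equality up to positive constants depending only on $\beta$. We have $W\asymp n$, $a(t)\asymp\min(t,n)$, and $F(t)\asymp\min(t/n,1)^\beta$. Writing $v=bF(t)$, we obtain

$$
WJ(t)\asymp(1+v)(b/v)^{1/\beta}\qquad(t\ge1). \tag{A.10}
$$

Suppose $\beta>1$. For large $\kappa$, Assumption 1 ensures that some age has $v\in[1,2]$. Equation (A.10) then gives $\Gamma_0\asymp b^{1/\beta}$ and $J_0/J(t)=O(v^{1/\beta-1})$. This tends to zero uniformly over $v\ge\sqrt r$, so $\eta\to0$.

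Suppose $\beta<1$. The discrete population hazard is decreasing, and $F(t)/a(t)$ is a weighted average of its first $t$ values. Hence $F(t)/a(t)$ decreases to $1/W$, and

$$
WJ(t)\ge\frac{1+bF(t)}{F(t)}\ge\kappa.
$$

Thus $\Gamma_0=\kappa$. Equation (A.10) gives $J_0/J(t)=O((v/b)^{1/\beta-1})$. This tends to zero uniformly over $v\le\kappa/\sqrt r$, so again $\eta\to0$.

In both cases, Theorem 4 yields $\rho_k(F,\kappa)\sim r_k(\Gamma_0)$. The case $\beta<1$ gives the lower bound for $\sup_F\rho_k(F,\kappa)$. The matching upper bound follows from Theorem 1 and $\Gamma_1\le\kappa$ when $k=1$, and from Theorem 3 with $\Gamma=\kappa$ when $k\ge2$. ∎
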